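# Clustering in a 2d Pareto Front: a slight skew of the distance makes p-median and k-medoids NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupin, Talbi and Nielsen solve the Euclidean p-median problem on a 2-dimensional Pareto front of $N$ points in $O(N^3)$ time. This paper determines how far the distance can be skewed before tractability is lost. A vector $(a,b)$ has squared length $a^2+2\rho ab+b^2$, the $K$ centers are chosen among the points, and distances are raised to a fixed integer power $\alpha\ge1$. For $\rho\le c_\alpha N^{-1/\alpha}$, with a constant $c_\alpha>0$, the problem is still solvable in $O(N^3)$ real arithmetic operations. For every $\gamma>0$, it is strongly NP-hard on instances with $0<\rho\le N^{-1/\alpha+\gamma}$. The critical exponent is thus $1$ for p-median and $1/2$ for k-medoids. For every fixed rational $\rho\in(0,1)$, the problem is NP-hard and W[1]-hard in $K$, and the bound $N^{O(\sqrt K)}$ for arbitrary planar sets has the optimal order of exponent, unless $k$-Clique is solvable in time $f(k)n^{o(k)}$. Clustering a Pareto front with the Mahalanobis distance of its own covariance matrix is NP-hard as well.

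**Keywords:** p-median problem ; k-medoids ; Pareto front ; Mahalanobis distance ; NP-hardness ; parameterized complexity ; dynamic programming

## 1 Introduction

A bi-objective solver often returns more non-dominated solutions than a decision maker can examine. Clustering reduces them to a few representatives. Dupin, Talbi and Nielsen [5] showed that p-median clustering, which is NP-hard in the plane, takes $O(N^3)$ time on a 2d Pareto front. Their proof rests on one geometric fact: the Euclidean distance from a point of the front increases as one moves away from it along the front.

This fact survives a rescaling of each objective. It can fail after other usual preprocessing steps, such as whitening, or when a dominated solution is kept because it nearly ties in one objective. One might expect a small violation to cost only a larger polynomial.

This paper shows that it does not, and locates the transition. Measure the skew of the distance by a coefficient $\rho$, with $\rho=0$ in the Euclidean case. The cubic bound for p-median extends to $\rho\le 1/(5N)$. Allowing $\rho\le N^{-1+\gamma}$, for any $\gamma>0$, makes the problem NP-hard. For squared distances the transition is at the exponent $1/2$. For a fixed rational $\rho\in(0,1)$, fronts with $K$ centers encode cliques of size $\Theta(\sqrt K)$, which matches the exponent of the algorithm known for arbitrary planar sets. The same exponents govern how far non-dominance can be relaxed when the distance stays Euclidean.

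Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 establishes the structure of optimal solutions and builds the hard instances. Section 5 proves the two main theorems. Section 6 draws consequences, and Section 7 lists open questions. Four elementary proofs are deferred to Appendix A.

## 2 Problem statement and notation

For $y,z\in\mathbb R^2$, write $y\prec z$ if $z-y=(a,b)$ with $a>0>b$. A *Pareto front* is a set $E$ that can be indexed so that $x_1\prec\dots\prec x_N$.

For $-1<\rho<1$ and $z-y=(a,b)$, let

$$d_\rho(y,z)=\sqrt{a^2+2\rho ab+b^2}. \tag{1}$$

The Euclidean norm is written $|\cdot|$. Every Mahalanobis distance, that is, every distance given by a positive definite quadratic form, takes the form (1) after a positive rescaling of each objective. Such a rescaling preserves Pareto fronts.

Fix an integer $\alpha\ge1$. Given $E$, a distance $d$ and $1\le K\le N$, the *$\alpha$-median problem* is

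$$\min_{S\subset E,\ |S|=K}F(S),\qquad F(S)=\sum_{x\in E}d(x,S)^\alpha,\qquad d(x,S)=\min_{c\in S}d(x,c). \tag{2}$$

For $\alpha=1$ this is the p-median problem of [5]. For $\alpha=2$ it is the k-medoids problem of [6]. The points are distinct and unweighted. Hardness statements concern deciding whether the optimum is at most a given threshold.

We also use two relaxations of non-dominance. For $\varepsilon>0$, consider the following condition on the difference $(a,b)$ of two points:

$$\min(|a|,|b|)\le\varepsilon\max(|a|,|b|). \tag{3}$$

A set is an *$\varepsilon$-front* if (3) holds whenever $ab\ge0$. One point may then dominate another, but only with a near tie in one objective. A set is *$\varepsilon$-axial* if (3) holds for all pairs. Every $\varepsilon$-axial set is an $\varepsilon$-front.

As in [5], upper bounds count arithmetic operations, comparisons and square roots at unit cost. Hidden constants may depend on $\alpha$.

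## 3 State-of-the-art

### 3.1 The planar p-median problem

Megiddo and Supowit [12] proved NP-hardness in the Euclidean plane. Cohen-Addad, de Mesmay, Rotenberg and Roytman [3] solve the discrete planar problem in time $N^{O(\sqrt K)}$, also for powers of distances, using Voronoi separators as in [11]. Their matching planar lower bound concerns the variant in which clients may pay penalties. Our instances have neither penalties nor a separate set of candidate centers.

We borrow two ideas for the reduction. The grid encoding of cliques is that of Marx's Grid Tiling [10, 4]. Placing clients where two Voronoi cells meet, so that two centers interact, is used in [3]. Like [2], we state quantitative hardness directly in terms of Clique, without the Exponential Time Hypothesis.

For the algorithm, we close one of two nearby centers and reopen it elsewhere. Bai et al. [1] use an exchange of this kind to bound the overlap of optimal k-means clusters.

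### 3.2 Clustering in Pareto fronts

The algorithm of [5] was extended to all powers of the Euclidean distance in [6], and p-center variants are treated in [7]. These algorithms use the fact that optimal clusters can be taken to be intervals. The hardness results noted in [5, 6] concern unrestricted planar sets and 3-dimensional fronts. They say nothing about instances close to the tractable case.

Weuste and Stiglmayr [13] study representative subsets under polyhedral ordering cones. They point out that the linear map to the Pareto case changes the distances, and hence the problem. Lemma 1 below is an instance of this correspondence. We know of no earlier hardness result for (2) on a 2d Pareto front with a distance (1), and no earlier polynomial algorithm for a range of positive $\rho$.

## 4 Intermediate results

The threshold has a simple explanation. A point can prefer a center lying beyond another one along the front only if it is about $1/\rho$ times farther from them than they are from each other. Sections 4.1 and 4.2 show that an optimal solution needs about $\rho^{-\alpha}$ points to sustain this situation. Sections 4.3 to 4.5 show that this many points, times a polynomial in the size of a graph, suffice to encode Clique.

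### 4.1 Skewed distances and relaxed dominance

The next two lemmas are proven in Appendix A.

**Lemma 1.** *Let $0<\lambda<1$ and $\rho=2\lambda/(1+\lambda^2)$. The map*

$$I_\lambda(a,b)=\frac{\sqrt{1+\lambda^2}}{1-\lambda^2}\,(a-\lambda b,\ b-\lambda a)$$

*is an isometry from the Euclidean plane to $(\mathbb R^2,d_\rho)$. It maps every $\varepsilon$-front with $\varepsilon<\lambda$ to a Pareto front.*

**Lemma 2.** *Suppose that $x\prec c\prec c'$ or $c'\prec c\prec x$. If $d_\rho(x,c')\le d_\rho(x,c)$, then $d_\rho(c,c')\le2\rho\,d_\rho(x,c)$.*

### 4.2 Optimality properties

Put $C_\alpha=\alpha^2\,41^{\alpha-1}$ and $c_\alpha=1/(5C_\alpha)$. In this section $d=d_\rho$, and angles refer to the associated scalar product.

**Proposition 1.** *Let $S$ be optimal for (2) on any planar set $E$ of $N$ points. For distinct $c,c'\in S$ and every $x\in E$,*

$$d(x,S)\le C_\alpha N^{1/\alpha}\,d(c,c').$$

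**Proof:** Let $s=d(c,c')$, and define $g>0$ by $g^\alpha=F(S\setminus\{c\})-F(S)$. The presence of an additional center cannot increase the loss caused by closing $c$. For $x\in E\setminus S$, optimality therefore gives

$$F(S)\le F\big((S\setminus\{c\})\cup\{x\}\big)\le F(S\cup\{x\})+g^\alpha .$$

Thus opening any point of $E$ saves at most $g^\alpha$. In particular $d(x,S)\le g$, and it remains to bound $g$.

Let $r_1\ge r_2\ge\dots$ be the distances to $c$ of the points having $c$ as a nearest center. Suppose $r_j>0$. At least $j/8$ of the first $j$ points lie in one sector of angle $\pi/4$ with apex $c$. Let $x$ be the one closest to $c$, at distance $t\ge r_j$. If $y$ is any of them, at distance $r\ge t$, then

$$d(x,y)^2\le r^2+t^2-\sqrt2\,rt\le r^2-(\sqrt2-1)rt\le(r-t/5)^2 .$$

Opening $x$ saves at least $r^\alpha-(r-t/5)^\alpha\ge(t/5)^\alpha$ on each such $y$. Hence $(j/8)(r_j/5)^\alpha\le g^\alpha$, and $r_j\le40\,g\,j^{-1/\alpha}$ for all $j$.

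If $g\le N^{1/\alpha}s$, we are done. Otherwise $r_j+s\le41\,g\,j^{-1/\alpha}$. Reassigning these points to $c'$ gives

$$g^\alpha\le\sum_j\big((r_j+s)^\alpha-r_j^\alpha\big)\le\alpha s\,(41g)^{\alpha-1}\sum_{j=1}^Nj^{1/\alpha-1}\le C_\alpha\,s\,g^{\alpha-1}N^{1/\alpha}.\qquad\square$$

**Proposition 2.** *Let $E$ be a Pareto front, let $\rho\le c_\alpha N^{-1/\alpha}$, and let $S$ be optimal. If $c'$ is a nearest center of $x\in E$, then no center lies strictly between $x$ and $c'$ in the order $\prec$.*

**Proof:** Suppose that a center $c$ does, and let $s=d(c,c')>0$. Lemma 2 forces $\rho>0$. With the triangle inequality and Proposition 1, it gives

$$s\le2\rho\,\big(d(x,c')+s\big)\le4\rho\,C_\alpha N^{1/\alpha}s\le\tfrac45s,$$

a contradiction. $\square$

### 4.3 Encoding cliques with triangles

Let $G$ be a simple graph on $\{1,\dots,n\}$ with at least one edge, and let $2\le k\le n$. Define

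$$V=\{(i,j)\in\{1,\dots,2k+1\}^2:\ i,j\text{ not both odd}\},\qquad K=|V|=3k^2+2k .$$

Each $v=(i,j)\in V$ carries an integer variable $z_v$ with the following domain $Z_v$:

- if $i$ is odd, $Z_v=\{1,\dots,n\}$;
- if $j$ is odd, $Z_v=\{n,2n,\dots,n^2\}$;
- if $i=j$ is even, $Z_v=\{-(a+na):1\le a\le n\}$;
- if $i\ne j$ are both even, $Z_v=\{-(a+nb):a,b\text{ adjacent in }G\}$.

All values have absolute value at most $2n^2$. For each $(i,j)$ with $i,j$ even, we form two *triangles*:

$$\{(i,j),(i-1,j),(i,j-1)\}\quad\text{and}\quad\{(i,j),(i+1,j),(i,j+1)\}.$$

A triangle consists of all the corners of a unit square that belong to $V$. A *link* is a pair contained in a triangle. There are $6k^2$ links, each in exactly one triangle. Let $m_v\in\{1,2\}$ count the triangles containing $v$, and put

$$\Phi(z)=\sum_{\text{triangles }T}\Big(\sum_{v\in T}z_v\Big)^2=\sum_{v\in V}m_vz_v^2+2\sum_{\text{links }vw}z_vz_w . \tag{4}$$

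**Lemma 3.** *If $G$ has a $k$-clique, then $\min\Phi=0$. Otherwise $\min\Phi\ge1$.*

The proof is in Appendix A.

### 4.4 Folding the grid along a flat zigzag

Distances are Euclidean for the rest of Section 4. We place $V$ almost on a horizontal line, in such a way that every link remains an edge of the Delaunay graph.

Let $W=2k+2$. For $v=(i,j)$, define

$$Y_v=j,\qquad X_v=\begin{cases}iW+j&\text{if $i$ is even},\\ (i+1)W-j&\text{if $i$ is odd}.\end{cases}$$

The $X_v$ are distinct integers in $[1,W^2]$, and $Y_v$ is the distance from $X_v$ to $2W\mathbb Z$. The columns of the grid are thus the successive segments of a zigzag. For $\eta>0$, the *site* of $v$ is $p_v=(X_v,\eta Y_v)$.

**Proposition 3.** *Let $\eta\in(0,W^{-6}]$ be rational and let $\mu=1/(8W^4)$. One can compute in polynomial time a rational point $o_e=(\xi_e,H_e/\eta)$ for each link $e=vw$, such that:*

1. *$|\xi_e|\le2W^2$ and $1\le|H_e|\le W$;*
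2. *$|H_e-H_{e'}|\ge\mu$ for distinct links $e,e'$;*
3. *$|o_e-p_v|=|o_e-p_w|$, and $|o_e-p_u|^2\ge|o_e-p_v|^2+\mu W^{-2}$ for every $u\in V\setminus\{v,w\}$.*

**Proof:** For $o=(\xi,H/\eta)$ and $u\in V$,

$$|o-p_u|^2=H^2/\eta^2+\pi_u+\eta^2Y_u^2,\qquad\text{where }\ \pi_u=(X_u-\xi)^2-2HY_u . \tag{5}$$

*Tying a triangle.* Let $T$ be the triangle containing $e$, and let $\{i,i+1\}\times\{j,j+1\}$ be its square. Take $\xi=(i+1)W$ and put $q_u=|X_u-\xi|$. This is an integer, and it exceeds $W$ outside columns $i$ and $i+1$.

If $i$ is odd, then $Y_u\le q_u$, with equality in these two columns. Take $H=j+\frac12$. Then

$$\pi_u\ge(q_u-H)^2-H^2 .$$

If $i$ is even, then $W-Y_u\le q_u$, again with equality in the two columns. Take $H=-(W-j-\frac12)$. Then

$$\pi_u\ge(q_u-|H|)^2-H^2+2|H|W .$$

In both cases the bound is attained on $T$. Moreover, $(q_u-|H|)^2$ equals $1/4$ on $T$ and is at least $9/4$ on $V\setminus T$. So $\pi_u$ is constant on $T$ and larger by at least $2$ elsewhere. Also $H\in\frac12+\mathbb Z$ and $\frac32\le|H|\le W-\frac32$.

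*Releasing the third vertex.* Write $T=\{v,w,v'\}$ and put

$$s=\frac{Y_w-Y_v}{X_w-X_v}\in[-1,1],\qquad\Delta_u=(Y_u-Y_v)-s(X_u-X_v).$$

Replacing $(\xi,H)$ by $(\xi-s\tau,H+\tau)$ changes $\pi_u-\pi_v$ by $-2\tau\Delta_u$. We have $\Delta_w=0$ and $|\Delta_u|\le2W^2$ for all $u$. The three points $(X_u,Y_u)$ with $u\in T$ lie on a parabola, so they are not collinear. Their coordinates are integers, hence $|\Delta_{v'}|\ge W^{-2}$.

Number the links by $\ell=1,\dots,6k^2$. For link $\ell$, take $\tau=\pm\ell\mu$, with sign opposite to that of $\Delta_{v'}$. Since $\ell\le2W^2$, we have $|\tau|<1/4$ and $|2\tau\Delta_u|\le1$. After this move,

$$\pi_w=\pi_v,\qquad\pi_u\ge\pi_v+2\mu W^{-2}\quad(u\ne v,w).$$

The values $H_e$ are half-integers shifted by distinct multiples of $\mu$, each smaller than $1/4$ in absolute value. This proves item 2.

*Making the tie exact.* Finally, add $\eta^2s(Y_v+Y_w)/2$ to $\xi$. By (5), the distances to $p_v$ and $p_w$ become equal. This shift and the terms $\eta^2Y_u^2$ together change each difference by at most $3\eta^2W^3\le\mu W^{-2}$. Items 1 and 3 follow. $\square$

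### 4.5 Hard axial instances

Let $0<\varepsilon\le1$ be rational. By adding isolated vertices to $G$, we may assume that $n$ exceeds any constant depending on $\alpha$. All estimates below are uniform in $\varepsilon$, $k$ and $z$, and $o(1)$ refers to $n\to\infty$. Set

$$L=n^{\alpha+9},\qquad\frac1\eta=L\lceil1/\varepsilon\rceil,\qquad U=n^{\alpha+6}\eta^{1-\alpha},\qquad M=n^{2\alpha+12}\eta^{-\alpha},\qquad R=\frac1{10}.$$

We also need a much smaller scale $\delta$. The notation $O^*(x)$ denotes a quantity of absolute value at most $\eta^{-c_0}x$, where the integer $c_0$ depends on $\alpha$ but not on $\delta$. Since $n\le1/\eta$, it absorbs all fixed powers of the parameters above. We take $\delta=\eta^{c_0+3}$, so that every $O^*(\delta)$ term is at most $\eta^3$ in absolute value.

**Coefficients.** Fix a link $e=vw$. Omitting the index $e$ where possible, write

$$o_e-p_v=(a_v,b_v),\qquad o_e-p_w=(a_w,b_w),\qquad r=|o_e-p_v|,\qquad\kappa=\alpha r^{\alpha-2}.$$

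By Proposition 3, $|a_v|,|a_w|=O(n^2)$ and $1\le|a_v-a_w|\le W^2$. The numbers $b_v,b_w$ have the same sign and absolute value $\Theta(r)$, and $1/(2\eta)\le r=O(n/\eta)$. Define

$$\sigma=\frac{\kappa\,b_vb_w}{2U}=\Theta(r^\alpha/U),\qquad\varphi_{e,v}(z)=\frac{b_v}{b_w}z^2+\Big(L+\frac12\Big)\frac{\kappa b_v}{U}\,z, \tag{6}$$

and define $\varphi_{e,w}$ symmetrically. Then $\sigma=\Omega(n^3)$, and $|\varphi_{e,v}|=O(n^{\alpha+4})$ on $Z_v$. For $z\in Z_v$, put

$$g_v(z)=m_vz^2+\sum_{e\ni v}\varphi_{e,v}(z),\qquad h_v(z)=\frac{U\,g_v(z)}{\alpha R^{\alpha-1}M}. \tag{7}$$

Each $v$ is in at most four links, so $|h_v(z)|=O(\eta/n^2)$.

**Points.** We first build a multiset, with three kinds of points.

- *Candidates:* the point $p_v+\delta\,(h_v(z),z)$, for each $v\in V$ and $z\in Z_v$.
- *Anchors:* $M$ copies of each of $p_v-(R,0)$, $p_v+(0,\eta)$ and $p_v-(0,\eta)$, for each $v\in V$. We call them left, top and bottom anchors.
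- *Probes:* the point $o_e+\delta\,(\omega_t,0)$ with $\omega_t=t\sigma/(a_v-a_w)$, for each link $e=vw$ and each integer $|t|\le L$.

Every point may be chosen as a center. The candidates and anchors of $v$ form the *gadget* of $v$. The anchors will force the choice of one candidate per gadget. Its vertical displacement acts on the probes and produces the products in (4). Its horizontal displacement acts on the left anchors and adjusts the terms in one variable.

**Lemma 4.** *Distinct locations of this multiset are at distance at least $\delta$, and they form an $(\varepsilon/4)$-axial set.*

The proof is in Appendix A.

For an assignment $z\in\prod_vZ_v$, let $S(z)$ be the set of the $K$ corresponding candidates.

**Lemma 5.** *Every optimal choice of $K$ centers has the form $S(z)$.*

**Proof:** Call candidates and probes *light*. There are $O(n^{\alpha+11})$ light points, and the instance has diameter $O(n/\eta)$. Consequently:

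- in any solution, the light points cost $O(M/n)$ in total;
- moving one center to another input point at distance $\beta$ changes their total cost by $O(\beta M\eta/n^2)$.

A gadget has diameter at most $1/5$ and is at distance at least $4/5$ from all other points. If it contains exactly one center, this center serves its anchors. Let $A=R^\alpha+2\eta^\alpha$. The cost of these anchors, divided by $M$, is then

$$\begin{array}{ll}A+O^*(\delta)&\text{for a candidate},\\[2pt] (R^2+\eta^2)^{\alpha/2}+(2\eta)^\alpha\ \ge\ A+R^\alpha\eta^2&\text{for a top or bottom anchor},\\[2pt] 2(R^2+\eta^2)^{\alpha/2}\ \ge\ A+R^\alpha/2&\text{for a left anchor}.\end{array} \tag{8}$$

If a gadget contains no center, its anchors cost at least $3M(4/5)^\alpha\ge3MA$.

Suppose that $q\ge1$ gadgets contain no center. At most $q$ gadgets contain several, so the total cost is at least

$$(K-2q)MA+3qMA-O^*(\delta)\ \ge\ (K+1)MA-O^*(\delta).$$

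Every $S(z)$ costs $KMA+o(M)$, which is smaller. An optimal solution thus has exactly one center in each gadget.

Suppose that one of these centers is an anchor, and replace it by a candidate of the same gadget. The cost of the anchors of other gadgets does not change. For a top or bottom anchor, the move has length at most $2\eta$. By (8) it saves $\Omega(M\eta^2)$, while the light points lose $O(M\eta^2/n^2)$. For a left anchor it saves $\Omega(M)$, while the light points lose $O(M\eta/n^2)$. Both cases contradict optimality. $\square$

**Lemma 6.** *There is an explicit number $B_0$, independent of $z$, such that*

$$F(S(z))=B_0+\delta U\big(\Phi(z)+o(1)\big).$$

**Proof:** We abbreviate $h_v(z_v)$ to $h_v$ and treat the three kinds of points in turn.

*Candidates.* There are $O(n^4)$ of them, each within $O(\delta n^2)$ of a center. They cost $O(\delta n^6)=o(\delta U)$.

*Anchors.* Expand the cost of the anchors of $v$ around $p_v$. The first-order terms of the top and bottom anchors cancel. By (7), the cost is

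$$MA+\delta M\alpha R^{\alpha-1}h_v+O^*(\delta^2)=MA+\delta U g_v(z_v)+O^*(\delta^2). \tag{9}$$

*Probes.* Fix $e=vw$. Its probes are within $O^*(\delta)$ of $o_e$, and the centers are within $O^*(\delta)$ of their sites. By item 3 of Proposition 3, each probe is served by the center of $v$ or of $w$. Probe $t$ therefore costs

$$r^\alpha+\delta\kappa\min_{u\in\{v,w\}}\big(a_u\omega_t-b_uz_u-a_uh_u\big)+O^*(\delta^2).$$

We have $\kappa=O(n^{\alpha-1}\eta^{2-\alpha})$ and $|a_uh_u|=O(\eta)$. Dropping the terms $a_uh_u$ changes the sum over $t$ by $\delta U\cdot O(n^{\alpha+2}\eta^2)$, which is $\delta U\cdot O(n^{-3})$.

Put $D=b_vz_v-b_wz_w$. From $\min(x,y)=\frac12(x+y-|x-y|)$ and $\sum_t\omega_t=0$, we get

$$\sum_{t=-L}^L\ \min_{u\in\{v,w\}}(a_u\omega_t-b_uz_u)=-\Big(L+\frac12\Big)(b_vz_v+b_wz_w)-\frac\sigma2\sum_{t=-L}^L\Big|t-\frac D\sigma\Big| .$$

For an integer $|y|\le L$, the sum $\sum_t|t-y|$ equals $L(L+1)+y^2$. The sum is affine between consecutive integers, so for real $|y|\le L$ it exceeds this expression by a number in $[0,1/4]$. This applies to $y=D/\sigma$, because

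$$|D|/\sigma=O(n^2Ur^{1-\alpha})=O(n^{\alpha+8})\le L .$$

The resulting error in the cost is at most $\delta\kappa\sigma/8=\delta U\cdot O(r^{2\alpha-2}/U^2)$, which is $\delta U\cdot O(n^{-3})$. By (6),

$$\frac{\kappa D^2}{2\sigma}=U\Big(\frac{b_v}{b_w}z_v^2+\frac{b_w}{b_v}z_w^2-2z_vz_w\Big).$$

With $B_e=(2L+1)r^\alpha-\delta\kappa\sigma L(L+1)/2$, the probes of $e$ thus cost

$$B_e+\delta U\big(2z_vz_w-\varphi_{e,v}(z_v)-\varphi_{e,w}(z_w)+O(n^{-3})\big). \tag{10}$$

Add (9) over $V$ and (10) over the $O(n^2)$ links. By (7), the terms $\varphi_{e,v}$ cancel and leave (4). The lemma follows with $B_0=KMA+\sum_eB_e$. $\square$

**Proposition 4.** *There is a constant $c_1$, depending only on $\alpha$, with the following property. From $G$, $k$ and $\varepsilon$, one can compute in time $(n/\varepsilon)^{O(1)}$ an $\varepsilon$-axial set $P\subset\mathbb Z^2$ and an integer $B$ such that:*

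1. *$|P|\le n^{c_1}\varepsilon^{-\alpha}$, and $B$ and all coordinates are bounded by $(n/\varepsilon)^{O(1)}$;*
2. *with $K=3k^2+2k$ centers, the Euclidean optimum is at most $B-1$ if $G$ has a $k$-clique, and at least $B+1$ otherwise.*

**Proof:** The multiset has $O(n^2M)$ points, which gives the size bound. By Lemmas 3, 5 and 6, its optimum is $B_0+o(\delta U)$ if there is a $k$-clique, and at least $B_0+(1-o(1))\delta U$ otherwise.

Translate the $j$-th copy of each anchor by $(j\delta^2,0)$, for $1\le j\le M$. Copies now differ by horizontal vectors. Each point has moved by $O^*(\delta^2)=o(\varepsilon\delta)$. By Lemma 4, the new set is $(\varepsilon/2)$-axial and its minimum distance is at least $\delta^2$.

Next, round every coordinate to a multiple of $\delta^3$, with error at most $\delta^3$. Since $\delta=o(\varepsilon)$, the points stay distinct and form an $\varepsilon$-axial set. The two operations change the cost of every solution by $O^*(\delta^2)=o(\delta U)$.

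Finally, multiply all coordinates by $\delta^{-3}$, and let $B$ be an integer within $1$ of $\delta^{-3\alpha}(B_0+\delta U/2)$. The only irrational ingredients are the square roots $r$. All quantities and the inverses of all divisors are polynomially bounded, so the required precision is reached in polynomial time. $\square$

## 5 Dynamic programming algorithm and matching hardness

For $\rho>0$, we do not rely on clusters being intervals. We use instead a recursion from one center to the next, as is classical on a line [9]. Set $d_\rho(\cdot,x_0)=d_\rho(\cdot,x_{N+1})=+\infty$, and for $0\le i<j\le N+1$ let

$$w_{i,j}=\sum_{i<l<j}\min\big(d_\rho(x_l,x_i),d_\rho(x_l,x_j)\big)^\alpha . \tag{11}$$

**Algorithm 1: $\alpha$-median in a 2d Pareto front with small skew**

1. Sort $E$ along $\prec$ and compute all $w_{i,j}$.
2. Set $C_{j,1}=w_{0,j}$ for $1\le j\le N$.
3. For $q=2,\dots,K$ and $j=q,\dots,N$, set $C_{j,q}=\min_{q-1\le i<j}\,(C_{i,q-1}+w_{i,j})$.
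4. Return $\min_{K\le j\le N}\,(C_{j,K}+w_{j,N+1})$, and recover the centers by backtracking.

**Theorem 1.** *Fix an integer $\alpha\ge1$. If $-1<\rho\le c_\alpha N^{-1/\alpha}$, Algorithm 1 solves the $\alpha$-median problem for $d_\rho$ on any 2d Pareto front of $N$ points in $O(N^3)$ operations. For p-median, the condition is $-1<\rho\le1/(5N)$.*

**Proof:** The algorithm minimizes, over all sets $S$ of $K$ centers, the cost $F'(S)$ obtained when each other point uses the better of the centers preceding and following it. Always $F'(S)\ge F(S)$. By Proposition 2, equality holds when $S$ is optimal for $F$. The two minima are therefore equal, and every minimizer of $F'$ minimizes $F$. Computing (11) takes $O(N^3)$ operations, and the recursion takes $O(KN^2)$. $\square$

**Theorem 2.** *Fix an integer $\alpha\ge1$. Consider the $\alpha$-median problem for $d_\rho$ on 2d Pareto fronts with polynomially bounded integer coordinates.*

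1. *For every fixed rational $\rho\in(0,1)$, it is NP-hard, and W[1]-hard with parameter $K$. An algorithm running in time $f(K)N^{o(\sqrt K)}$, with $f$ computable, would solve $k$-Clique in time $f'(k)n^{o(k)}$, with $f'$ computable.*
2. *For every $\gamma>0$, it is NP-hard when $\rho$ is part of the input and satisfies $0<\rho\le N^{-1/\alpha+\gamma}$.*

**Proof:** Let $\rho$ be either fixed or equal to $n^{-b}$, for a fixed positive integer $b$. Apply Proposition 4 with $\varepsilon=\rho/4$. Let $\lambda\in(0,1)$ satisfy $\rho=2\lambda/(1+\lambda^2)$, so that $\lambda\ge\rho/2$. By Lemma 1, $I_\lambda(P)$ is a Pareto front, and its optimum for $d_\rho$ is the Euclidean optimum of $P$.

Since $P$ is integral and $\varepsilon$-axial, two points of $I_\lambda(P)$ differ by at least $\rho/4$ in each coordinate. Let $\Lambda$ be a sufficiently large integer, polynomial in $n$. Rounding the coordinates to multiples of $1/\Lambda$ preserves the order $\prec$ and changes every cost by less than $1/2$. Multiplying by $\Lambda$ then gives an integral Pareto front. With $B'=\Lambda^\alpha B$, its optimum is at most $B'-1$ if $G$ has a $k$-clique, and at least $B'+1$ otherwise.

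The reduction takes polynomial time, with $n\le N\le n^{O(1)}$ and $K=3k^2+2k$. Clique is NP-hard and W[1]-hard [4], so item 1 follows.

For item 2, take $\rho=n^{-b}$. Then $N\le n^{c_1+1+\alpha b}$, that is,

$$\rho\le N^{-b/(c_1+1+\alpha b)}.$$

The fraction tends to $1/\alpha$ as $b$ grows. It suffices to fix $b$ so that it exceeds $1/\alpha-\gamma$. $\square$

## 6 Discussions

### 6.1 Importance of the non-dominance hypothesis

The authors of [5] observe that non-dominance cannot be dropped altogether. The theorems show how little it can be weakened.

**Corollary 1.** *Fix an integer $\alpha\ge1$. The Euclidean $\alpha$-median problem on $\varepsilon$-fronts of $N$ points is solvable in $O(N^3)$ operations if $\varepsilon\le\frac14c_\alpha N^{-1/\alpha}$. It is strongly NP-hard for every fixed $\varepsilon>0$, and for $\varepsilon=N^{-1/\alpha+\gamma}$ with any fixed $\gamma>0$.*

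**Proof:** For the algorithm, apply Lemma 1 with $\lambda=2\varepsilon$. Then $\rho\le4\varepsilon$, and Theorem 1 applies. For hardness, use Proposition 4 with a small constant parameter, or with the parameter $n^{-b}$ as in the proof of Theorem 2. $\square$

### 6.2 Whitening a Pareto front

Whitening replaces the Euclidean distance by $d_\Sigma(y,z)=\big((y-z)^{\mathsf T}\Sigma^{-1}(y-z)\big)^{1/2}$, where $\Sigma$ is the covariance matrix of the points. After rescaling the objectives, this is $d_\rho$ with $\rho$ equal to minus their correlation coefficient. The two objectives of a Pareto front are negatively correlated. For a non-collinear front, whitening therefore always produces a skew of the unfavorable sign.

**Corollary 2.** *For every fixed integer $\alpha\ge1$, the $\alpha$-median problem is NP-hard on non-collinear 2d Pareto fronts equipped with the distance $d_\Sigma$ of their own covariance matrix.*

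**Proof:** Take an instance of Theorem 2 with $\rho=14/15$ and coordinates bounded by $\Delta$. For a large integer $\Lambda$, add the four points

$$\Lambda(-4,3),\qquad\Lambda(-1,2),\qquad\Lambda(2,-1),\qquad\Lambda(3,-4),$$

and allow $K+4$ centers. The set is still a Pareto front. Each new point is at distance $\Omega(\Lambda)$ from all others. For a sufficiently large polynomial $\Lambda$, the new points are therefore singleton clusters, and the optimum for $d_\rho$ is unchanged.

The new points sum to zero, so

$$(N+4)\,\Sigma=\Lambda^2\begin{pmatrix}30&-28\\-28&30\end{pmatrix}+O(N\Delta^2).$$

Hence $d_\Sigma=\nu\,\big(1+O(N\Delta^2/\Lambda^2)\big)\,d_\rho$ uniformly, where $\nu^2=(N+4)/\big(30(1-\rho^2)\Lambda^2\big)$. The relative gap $1/B'$ is inverse polynomial, so it survives for a sufficiently large polynomial $\Lambda$. A rational approximation of $\nu^\alpha B'$ serves as the threshold. $\square$

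### 6.3 Role of the model and of the objective

The hardness does not come from comparing sums of square roots, since the hard instances have an additive gap. Conversely, on rational inputs in the range of Theorem 1, Algorithm 1 with rounded weights reaches additive error $2^{-q}$ in bit complexity polynomial in $q$ and the input length. For even $\alpha$, it is exact in polynomial bit complexity.

The second objective of [5], called p-center there, is the sum of the cluster radii. It has no such threshold. Gibson et al. [8] minimize it in polynomial time on arbitrary planar sets, assuming that costs can be compared efficiently, and every $d_\rho$ is isometric to the Euclidean distance. The two problems solved by one recursion in [5] thus behave differently under every fixed rational skew in $(0,1)$.

## 7 Conclusion and perspectives

For a fixed integer $\alpha\ge1$, the cubic bound for $\alpha$-median clustering on 2d Pareto fronts extends to skews up to $c_\alpha N^{-1/\alpha}$. Allowing any larger power of $N$ makes the problem NP-hard. At a fixed rational skew in $(0,1)$, non-dominance gives no asymptotic gain in the exponent over arbitrary planar sets, unless $k$-Clique is solvable in time $f(k)n^{o(k)}$.

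Three questions remain. The first is the complexity when $\rho N^{1/\alpha}$ grows more slowly than every power of $N$. The second is whether every smooth, strictly convex norm for which distances fail to increase along fronts leads to a hard problem. The third concerns centers placed freely in the plane, as in k-means, since our gadgets rely on a finite choice of centers.

## Appendix A: Proofs of the elementary lemmas

**Proof of Lemma 1.** Put $a'=a-\lambda b$ and $b'=b-\lambda a$. Then

$$a'^2+b'^2=(1+\lambda^2)(a^2+b^2)-4\lambda ab,\qquad a'b'=(1+\lambda^2)ab-\lambda(a^2+b^2).$$

Thus $a'^2+2\rho a'b'+b'^2=(a^2+b^2)(1-\lambda^2)^2/(1+\lambda^2)$, which proves the isometry.

Now let $(a,b)\ne0$ be a difference in an $\varepsilon$-front. If $ab<0$, the second identity gives $a'b'<0$. Otherwise, by symmetry, we may assume $a>0$ and $0\le b\le\varepsilon a$. Then $a'>0>b'$, because $\varepsilon<\lambda<1$. $\square$

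**Proof of Lemma 2.** Up to a common sign, $c-x$ and $c'-c$ lie in the convex cone spanned by $(1,0)$ and $(0,-1)$. For the scalar product associated with $d_\rho$, these generators are unit vectors with product $-\rho$. The angle between any two vectors of the cone therefore has cosine at least $-\rho$. With $r=d_\rho(x,c)$ and $s=d_\rho(c,c')>0$, we get

$$r^2\ge d_\rho(x,c')^2\ge r^2+s^2-2\rho rs,$$

so $s\le2\rho r$. $\square$

**Proof of Lemma 3.** The values of $\Phi$ are nonnegative integers. If $\Phi(z)=0$, then for all even $i,j$,

$$z_{(i-1,j)}+z_{(i,j-1)}=-z_{(i,j)}=z_{(i+1,j)}+z_{(i,j+1)}.$$

An integer has at most one representation $a+nb$ with $1\le a,b\le n$. Hence $z_{(i-1,j)}=z_{(i+1,j)}$ and $z_{(i,j-1)}=z_{(i,j+1)}$. Each even row $j$ therefore carries a single value $a_j$ at its odd positions, and each even column $i$ a single value $nb_i$. The domains at $(i,i)$ force $a_i=b_i$. Those at $(i,j)$ with $i\ne j$ force $a_i$ and $a_j$ to be adjacent. So $a_2,a_4,\dots,a_{2k}$ form a clique. Conversely, a clique defines such an assignment, and its value is $\Phi=0$. $\square$

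**Proof of Lemma 4.** The table covers all pairs of distinct locations. It uses $|h_v|\le\eta$, the inequality $\sigma\ge W^2$, and items 1 and 2 of Proposition 3.

| Pair | Horizontal difference | Vertical difference |
|---|---|---|
| Left anchor and another location of its gadget | $\ge R/2$ | $\le\eta$ |
| Two other locations of one gadget | $\le2\delta\eta$ | $\ge\delta$ |
| Locations of two different gadgets | $\ge4/5$ | $O(n\eta)$ |
| Two probes of one link | $\ge\delta$ | $0$ |
| Probes of two different links | $O(n^2)$ | $\ge\mu/\eta$ |
| A probe and a location of a gadget | $O(n^2)$ | $\ge1/(2\eta)$ |

In each row, the larger difference is at least $\delta$. Since $\mu=\Omega(n^{-4})$, the ratio of the smaller to the larger is $O(n^6\eta)$. As $\eta\le\varepsilon n^{-10}$, this ratio is at most $\varepsilon/4$ for large $n$. $\square$
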